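\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\begin{center}
{\bf\large Improving on Maximum Likelihood in Single Server Queues:\\
a Jarn\'ik-Type Test for Upper Class Functions\\
and a Sharp Factor One Half for Late Errors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Kolmogorov's integral test separates the upper and lower class functions of the maximum likelihood estimator of the arrival or service parameter of a $GI/G/1$ queue with exponential family laws. We determine how far arbitrary estimators can improve on it. First, for $0<\alpha\le1$, some estimator has $h$ as an upper class function on a parameter set of positive $\alpha$-dimensional Hausdorff measure if and only if
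$$\int^\infty h(t)^{2\alpha-1}(\log h(t))^{\alpha-1}e^{-h(t)^2/2}\,\frac{dt}{t}<\infty .$$
Second, for a regular upper class function $h$, the minimax probability that the normalized error exceeds $h$ at some time after the $m$th observation is asymptotically one half of that probability for the maximum likelihood estimator. An explicit estimator achieves this gain at all parameter values simultaneously. The results are illustrated for the $M/M/1$ queue.
\end{abstract}

\textbf{Key Words:} $GI/G/1$ queue, Exponential families, Integral test, Superefficiency, Hausdorff measure, Confidence sequences.

\medskip
\textbf{AMS 2020 subject classifications} 60K25, 62F12, 60F15, 62L12, 28A78

\section{Introduction}
Likelihood inference for queues goes back to Clarke (1957). For $GI/G/1$ queues with exponential family laws, Basawa and Prabhu (1988) proved the asymptotic normality of the maximum likelihood estimator (MLE), and Acharya (1999) obtained a rate of convergence. Acharya and Singh (2020) turned to almost sure behaviour and stated Kolmogorov's integral test for the MLE. This test tells an observer who watches the queue indefinitely which error bounds for the MLE are eventually correct. It leaves open whether another estimator can do better, and by how much.

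Let $\mathcal H$ be the class of nondecreasing unbounded functions $h:[1,\infty)\to[2,\infty)$. Let $Z_n$ be the absolute error of an estimator after $n$ observations, in the standard units given by the Fisher information. We call $h\in\mathcal H$ an \emph{upper class} function of the estimator at $\theta$ if
$$P_\theta\{Z_n>h(n)\ \text{i.o.}\}=0,$$
and a \emph{lower class} function if this probability is $1$. We use the absolute error because any one-sided bound can be met by adding a bias. For $0<\alpha\le 1$ put
\begin{equation}\label{eq:I}
g_\alpha(x)=x^{2\alpha-1}(\log x)^{\alpha-1}e^{-x^2/2},\qquad
I_\alpha(h)=\int_1^\infty g_\alpha(h(t))\,\frac{dt}{t}.
\end{equation}
Kolmogorov's integral is $I_1$.

This paper gives two exact answers. Theorem \ref{thm:1} shows that $h$ can be made an upper class function on a set of positive $\alpha$-dimensional Hausdorff measure precisely when $I_\alpha(h)<\infty$. It is related to Kolmogorov's test as the theorem of Jarn\'ik (1931) is related to Khinchin's theorem in Diophantine approximation. For example, let
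$$h(t)^2=2\log\log t+\beta\log\log\log t,\qquad 1\le\beta\le3 .$$
This is a lower class function of the MLE at every parameter value. Another estimator has it in the upper class on a set of dimension $(\beta-1)/2$, and no estimator does so on a set of larger dimension.

Theorem \ref{thm:2} concerns functions that are already in the upper class of the MLE. Here the MLE can be improved at every parameter value. An estimator that follows the MLE at a limited speed halves the probability of a late crossing of $h$, and no estimator does better on any interval.

The classical form of the first question concerns asymptotic variances, for which superefficiency is confined to Lebesgue null sets (Le Cam (1953), Bahadur (1964); see Vovk (2009) for the history). Iterated logarithm lower bounds for sequential tests begin with Farrell (1964), and Orabona (2026) gives recent sharp forms for expected sample sizes. For arbitrary estimators, Kirichenko and Gr\"unwald (2020) and Duchi and Haque (2024) showed that the order $(n^{-1}\log\log n)^{1/2}$ cannot be improved uniformly in time and in the parameter. Duchi and Haque apply two-point tests at successive scales of a Cantor set, and we share this starting point. These estimation bounds hold up to constant factors, so they do not distinguish the functions displayed above. Khoshnevisan, Levin and M\'endez-Hern\'andez (2006) found integral tests that depend on a dimension in another setting, that of the exceptional times of dynamical random walks.

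For the second question, the crossing probability of the MLE is of a classical type (Strassen (1967), Pickands (1969)). Hjort and Fenstad (1992) proved an optimality property of the MLE for the last time that its error exceeds a small fixed tolerance. Theorem \ref{thm:2} shows that the analogue for upper class boundaries is false. Our estimator is a discrete form of the bounded velocity follower of stochastic control (see Bene\v{s}, Shepp and Witsenhausen (1980)).

\section{The Maximum Likelihood Estimator and Its Competitors}
Let the interarrival times $u_1,u_2,\dots$ of a single server queue be independent with density
$$a(u)\exp\{\nu b(u)-\kappa(\nu)\},$$
where $\nu$ ranges over an open interval and $\sigma^2(\nu)=\kappa''(\nu)>0$. Customers are served in order of arrival. The service times form an independent sequence of the same kind, with a separate parameter. We treat the arrival parameter and hold the service parameter fixed. For the service parameter, interchange the two sequences and count departures. No stability assumption is needed.

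We work with the parameter
$$\theta=\psi(\nu)=\int^\nu\sigma(x)\,dx,$$
which ranges over an open interval $\Theta$ and has Fisher information one. The likelihood $\mathcal L_n(\theta)$ of $u_1,\dots,u_n$ is maximized at
\begin{equation}\label{eq:mle}
\hat\theta_n=\psi\Big((\kappa')^{-1}\Big(n^{-1}\sum_{i=1}^n b(u_i)\Big)\Big).
\end{equation}
If $A(T)$ is the number of arrivals in $(0,T]$, then $\hat\theta_{A(T)}$ is the estimator of Basawa and Prabhu (1988). We put $\hat\theta_n=\infty$ when \eqref{eq:mle} is undefined. In constructing estimators from $\hat\theta_n$, this value is replaced by a fixed point of $\Theta$.

An \emph{estimator} is any sequence $\tilde\theta=(\tilde\theta_n)$ adapted to
$$\mathcal F_n=\sigma(\xi,u_1,\dots,u_n).$$
Here $\xi$ is a random element of a Polish space, independent of $(u_i)$, whose law does not depend on $\theta$. It may contain all the service times and any extra randomization. Every procedure based on the history of the queue, read at the $n$th arrival, is of this form, so our lower bounds apply to all such procedures. The estimators that we construct use only $(\hat\theta_n)$, and at time $T$ one reports the term with $n=A(T)$. Put
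$$Z_n(\theta)=\sqrt n\,|\tilde\theta_n-\theta|,\qquad X_n(\theta)=\sqrt n\,(\hat\theta_n-\theta),\qquad
Y_n(\theta)=\sum_{i=1}^n\frac{b(u_i)-\kappa'(\nu)}{\sigma(\nu)\sqrt n}.$$

Let $\varphi$ be the standard normal density and $\Psi(x)=\int_x^\infty\varphi$. For $h\in\mathcal H$ define
$$\Pi_m(\tilde\theta,\theta)=P_\theta\{Z_n(\theta)>h(n)\text{ for some }n\ge m\},\qquad
J(m)=\int_m^\infty h(t)\varphi(h(t))\,\frac{dt}t .$$
The following condition is used only in Lemma \ref{lem:green} and Theorem \ref{thm:2}.

\medskip\noindent
\textbf{Condition C1:} $I_1(h)<\infty$, and $h(2t)^2-h(t)^2\to0$ as $t\to\infty$.

\medskip
Under C1 we have $h(t)^2=o(\log t)$, the function $h\varphi(h)$ is slowly varying, and
\begin{equation}\label{eq:J}
J(m)\ge c\,h(m)\varphi(h(m))=m^{-o(1)} .
\end{equation}
Throughout, $\Theta_0\subset\Theta$ is an arbitrary nondegenerate compact interval. The positive constants $c,C$ may change from line to line. They never depend on $\theta\in\Theta_0$ or on the estimator.

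\section{Upper class and lower class functions for arbitrary estimators}
For integers $j\ge2$ and $i\ge0$ put
$$p_j=\Psi(\sqrt j),\qquad q_j=j^\alpha(\log j)^{\alpha-1},\qquad
\mathcal C_{j,i}=\big(e^{-(i+1)/j},\,e^{-i/j}\big].$$
We use the \emph{cells} $\mathcal C_{j,i}$ to classify distances between parameter values. For large $j$,
\begin{equation}\label{eq:pq}
g_\alpha(x)\asymp p_jq_j\qquad\text{when } |x^2-j|\le1 .
\end{equation}
We write $H^\alpha$ for $\alpha$-dimensional Hausdorff measure.

\begin{lem}\label{lem:approx}
The following hold for large $n$, uniformly in $\theta\in\Theta_0$.
\begin{enumerate}
\item[(a)] If $\min(|X_n|,|Y_n|)\le\log n$, then $|X_n-Y_n|\le n^{-1/3}$.
\item[(b)] On an enlarged probability space there is a standard Brownian motion $W$ such that, with $U(t)=W(t)/\sqrt t$,
$$P_\theta\{|X_n-U(n)|>n^{-1/7}\}\le Cn^{-2}.$$
\item[(c)] If $|X_n(\theta)|\le\log n$, then
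$\log\mathcal L_n(\theta)=\log\mathcal L_n(\hat\theta_n)-X_n(\theta)^2/2+O(n^{-1/3})$.
\end{enumerate}
\end{lem}

The next lemma charges each pair of parameter values to one of its members. A value whose total charge is infinite suffers infinitely many crossings with probability bounded away from zero.

\begin{lem}\label{lem:charge}
There are $j_0$ and $c_1>0$, independent of the estimator, with the following property. To every estimator one can attach sets $S_j(\theta)$ of integers $i\ge j^3$, for $j\ge j_0$ and $\theta\in\Theta_0$, such that:
\begin{enumerate}
\item[(a)] if $|\theta-\theta'|\in\mathcal C_{j,i}$ and $i\ge j^3$, then $i\in S_j(\theta)\cup S_j(\theta')$;
\item[(b)] if $h\in\mathcal H$, if the integers $K_j\ge0$ satisfy $h(e^{3K_j})^2\le j$ for large $j$, and if
$$\sum_j p_j\,\#\{i\in S_j(\theta):i<jK_j\}=\infty,$$
then $P_\theta\{Z_n>h(n)\text{ i.o.}\}\ge c_1$.
\end{enumerate}
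\end{lem}

\begin{lem}\label{lem:cover}
Let $0<\alpha\le1$, and let the sets $S_j(\theta)$ have property (a) of Lemma \ref{lem:charge}. There is $\varepsilon>0$ such that, for all large $j$ and all integers $K\ge e^{j/4}$, the set
$$F_{j,K}=\big\{\theta\in\Theta_0:\#\{i\in S_j(\theta):i<jK\}\le\varepsilon Kq_j\big\}$$
has a cover by intervals whose lengths, raised to the power $\alpha$, sum to at most $e^{-\sqrt K}$.
\end{lem}

\begin{lem}\label{lem:green}
Assume C1 and fix $0<\eta\le1$. Put $h_n=h(n)$ and
$$D_n(\theta)=\{h_n<|X_n(\theta)|\le h_n+\eta/h_n\},\qquad w_n=\frac{h_n^2}{2\eta n}.$$
As $k\to\infty$, uniformly in $\theta\in\Theta_0$ and on the event $D_k(\theta)$,
$$\sum_{n\ge k}w_nP_\theta\{D_n(\theta)\mid\mathcal F_k\}\le1+o(1).$$
\end{lem}

\begin{thm}\label{thm:1}
Let $0<\alpha\le1$.
\begin{enumerate}
\item[(i)] For every estimator there is a set $\mathcal N\subset\Theta$ with $H^\alpha(\mathcal N)=0$ such that, at every $\theta\notin\mathcal N$, every $h\in\mathcal H$ with $I_\alpha(h)=\infty$ is a lower class function.
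\item[(ii)] Let $h\in\mathcal H$ and $I_\alpha(h)<\infty$. Then there are a compact set $E\subset\Theta_0$ with $H^\alpha(E)>0$ and an estimator that has $h$ as an upper class function at every $\theta\in E$. At every $\theta\notin E$, this estimator almost surely equals the MLE for all large $n$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:1}
Let $h(t)^2=2\log\log t+\beta\log\log\log t$ for large $t$, where $1\le\beta\le3$. The maximum, over all estimators, of the Hausdorff dimension of the set on which $h$ is an upper class function is $(\beta-1)/2$. Moreover, for every estimator, the set of $\theta$ for which
$$P_\theta\Big\{\limsup_{n\to\infty}Z_n/\sqrt{2\log\log n}<1\Big\}>0$$
has Hausdorff dimension zero.
\end{cor}

We next define an estimator $\theta^*$. Let $t_0=1$ and $t_{k+1}=\lceil t_k(1+h(t_k)^{-3/2})\rceil$. Put $\theta^*_{t_k}=\hat\theta_{t_k}$. For $t_k<n<t_{k+1}$, let $\theta_n^*$ be the point nearest to $\hat\theta_n$ subject to
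\begin{equation}\label{eq:star}
|\theta^*_n-\theta^*_{n-1}|\le\frac{h(t_k)\sqrt{t_{k+1}}}{2n(n-1)} .
\end{equation}

\begin{thm}\label{thm:2}
Assume C1. As $m\to\infty$,
\begin{enumerate}
\item[(i)] $\Pi_m(\hat\theta,\theta)=(1+o(1))J(m)$, uniformly in $\theta\in\Theta_0$;
\item[(ii)] $\Pi_m(\theta^*,\theta)\le(\frac12+o(1))J(m)$, uniformly in $\theta\in\Theta_0$;
\item[(iii)] $|\Theta_0|^{-1}\int_{\Theta_0}\Pi_m(\tilde\theta,\theta)\,d\theta\ge(\frac12-o(1))J(m)$, uniformly over all estimators $\tilde\theta$.
\end{enumerate}
In particular, $\inf_{\tilde\theta}\sup_{\theta\in\Theta_0}\Pi_m(\tilde\theta,\theta)\sim\frac12J(m)$.
\end{thm}

\begin{remark}\leavevmode
\begin{enumerate}
\item Kolmogorov's test (It\^o and McKean (1974)) states that $|U(t)|>h(t)$ for arbitrarily large $t$ with probability $0$ if $I_1(h)<\infty$, and with probability $1$ otherwise. By Lemma \ref{lem:approx}(b), $X_{\lfloor t\rfloor}-U(t)=O(t^{-1/7})$ almost surely. Also, $I_1(h\pm1/h)$ converges exactly when $I_1(h)$ does. Hence the MLE obeys the same test at every $\theta$. This is the form of the statement of Acharya and Singh (2020) that we use.
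\item The normalized error $\sigma(\nu)\sqrt n\,|\tilde\nu_n-\nu|$ in the original parameter differs from $Z_n$ by $O(n^{-1/3})$ whenever either is $O(\log n)$. Replacing $h$ by $h\pm h^{-2}$ changes neither the convergence of $I_\alpha$ nor the asymptotics of $J$. So for $h(t)=O(\log t)$ both theorems also hold with that normalization, the estimators being built from $h-h^{-2}$.
\item The proofs do not depend on the dominating measure. They apply to independent sampling from any one-parameter exponential family, including the normal mean and Bernoulli models.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
The map $\psi\circ(\kappa')^{-1}$ is a smooth increasing diffeomorphism, with derivative $1/\sigma(\nu)$ at $\kappa'(\nu)$. Taylor's formula gives (a). With $\hat\nu=\psi^{-1}(\hat\theta_n)$,
$$\log\frac{\mathcal L_n(\hat\theta_n)}{\mathcal L_n(\theta)}
=n\{\kappa(\nu)-\kappa(\hat\nu)-\kappa'(\hat\nu)(\nu-\hat\nu)\}
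=\tfrac12X_n^2+O(n^{-1/2}|X_n|^3),$$
which gives (c).

For (b), Skorokhod's embedding (Hall and Heyde (1980), Appendix I) gives $\sqrt n\,Y_n=W(\tau_n)$. The increments of $\tau_n$ are independent with mean one, and each of their moments is bounded uniformly on $\Theta_0$. Markov's inequality for the twentieth moment gives $P\{|\tau_n-n|>n^{3/5}\}\le Cn^{-2}$. By the reflection principle, outside an event of probability $Cn^{-2}$ we have $|W(\tau_n)-W(n)|\le n^{1/3}$ and $|Y_n|\le\log n$. Now apply (a).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:charge}]
For $i\ge j^3$ let $n_{j,i}=\lceil4je^{2(i+1)/j}\rceil$, which exceeds $e^{2j^2}$. With $n=n_{j,i}$ put
$$B_{j,i}(\theta)=\{X_n(\theta)^2\ge j-2,\ Z_n(\theta)^2>j\}.$$
For a small constant $c_0>0$ define
$$S_j(\theta)=\{i\ge j^3:P_\theta(B_{j,i}(\theta))\ge c_0p_j\}.$$

(a) Suppose that $\theta'-\theta\in\mathcal C_{j,i}$, and put $\mu=\sqrt n(\theta'-\theta)/2$. Then $\sqrt j<\mu\le\sqrt j+C/\sqrt j$. By Lemma \ref{lem:approx}(b), the event
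$$\Gamma=\{|X_n(\theta)-\mu|\le1/\sqrt j\}$$
has $P_\theta(\Gamma)\ge cp_j$ for large $j$. On $\Gamma$, both $X_n(\theta)^2$ and $X_n(\theta')^2$ lie in $[j-2,j+C]$. Thus $\mathcal L_n(\theta')\ge c\mathcal L_n(\theta)$ on $\Gamma$, by Lemma \ref{lem:approx}(c). Since $Z_n(\theta)+Z_n(\theta')\ge2\mu>2\sqrt j$, we have $\Gamma\subset B_{j,i}(\theta)\cup B_{j,i}(\theta')$. Therefore
$$P_\theta(B_{j,i}(\theta))+P_{\theta'}(B_{j,i}(\theta'))\ge cP_\theta(\Gamma)\ge2c_0p_j$$
if $c_0$ is small enough.

(b) Let $N,N'$ be jointly normal and standardized, with correlation $\rho\ge0$, and let $1\le x\le y$. Then
\begin{align}
P\{|N|\ge x,|N'|\ge x\}&\le4\Psi(x)e^{-x^2(1-\rho)/4},\label{eq:near}\\
P\{|N|\ge x,|N'|\ge y\}&\le C\Psi(x)\Psi(y)\qquad\text{if }\rho y^2\le1/2.\label{eq:far}
\end{align}
For \eqref{eq:near}, note that one of $|N\pm N'|$ is at least $2x$ and that $\Psi(x)e^{x^2/2}$ decreases. For \eqref{eq:far}, bound the joint density at $(z,z')$ by $C\exp\{-(z^2+z'^2)/(2+2\rho)\}$.

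Consider the pairs $(j,i)$ with $j$ large, $i\in S_j(\theta)$ and $i<jK_j$. Put
$$B'_{j,i}=B_{j,i}(\theta)\cap\{U(n_{j,i})^2\ge j-3\}.$$
Lemma \ref{lem:approx}(b) gives $P_\theta(B'_{j,i})\ge c_0p_j/2$. Take two such pairs with $j\le j'$, and let $s=|\log n_{j,i}-\log n_{j',i'}|$. The two values of $U$ have correlation $e^{-s/2}$. If $s\ge2\log(2j')$, then \eqref{eq:far} gives
$$P_\theta(B'_{j,i}\cap B'_{j',i'})\le Cp_jp_{j'}.$$
For any $s$, this probability is at most $Cp_{j'}\le Cp_je^{-(j'-j)/2}$. By \eqref{eq:near} it is also at most $Cp_je^{-cj\min(s,1)}$. We use the geometric mean of these last two bounds. For fixed $j'$, the numbers $\log n_{j',i'}$ are at least $1/j'$ apart. Hence the sum over all $(j',i')$ with $j'\ge j$ and $s<2\log(2j')$ is at most
$$Cp_j\sum_{j'\ge j}e^{-(j'-j)/4}\Big(\frac{j'}j+e^{-cj}j'\log j'\Big)\le Cp_j .$$
For a finite family of pairs with $\sum p_j=\Lambda$, we have shown that
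$$\sum P_\theta(B'_{j,i})\ge c_0\Lambda/2,\qquad
\sum\sum P_\theta(B'_{j,i}\cap B'_{j',i'})\le C(\Lambda+\Lambda^2).$$
The lemma of Kochen and Stone (1964) says that, for events with divergent total probability, the chance that infinitely many occur is at least the upper limit of the square of the first sum divided by the second. So infinitely many $B'_{j,i}$ occur with probability at least a constant $c_1>0$.

For our pairs $K_j>j^2$, whence $n_{j,i}\le e^{3K_j}$ and $h(n_{j,i})^2\le j$. Thus $B'_{j,i}$ implies $Z_n>h(n)$ at $n=n_{j,i}$. Each $j$ contributes finitely many pairs and $n_{j,i}\ge e^{2j^2}$, so these crossings occur at arbitrarily large times.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
Let $L=\lceil\log(j\log j)\rceil$. For integers $k\ge j^2$ put
$$m_k(\theta)=\#\{i\in S_j(\theta):kj\le i<(k+1)j\},\qquad
Q_k(\theta)=\sum_{s=0}^{L-1}m_{k+s}(\theta)\Big(1+\frac{e^{L-s}}j\Big).$$

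\emph{Step 1.} Suppose that $F\subset\Theta_0$ has diameter at most $e^{-k}$ and that $Q_k\le Q$ on $F$. We claim that $F$ is covered by at most $8Q+2$ intervals of length $\delta=e^{-k-L}$.

Take $N$ points of $F$ at mutual distances greater than $\delta$. Each distance lies in a cell $\mathcal C_{j,i}$ with $kj\le i<(k+L)j$. Charge each pair to a member $\theta$ with $i\in S_j(\theta)$. Fix $\theta$ and a cell with $\lfloor i/j\rfloor=k+s$. The points whose distance from $\theta$ lies in that cell form two intervals of length at most $e^{-k-s}/j$. These contain at most $2(1+e^{L-s}/j)$ of the $N$ points. Thus each point is charged at most $2Q$ times. Hence $N(N-1)/2\le2QN$, that is, $N\le4Q+1$. The closed $\delta$-neighbourhoods of a maximal such set of points cover $F$, which proves the claim.

\emph{Step 2.} Let $R=\lfloor(K-j^2)/L\rfloor-1$. We have $\sum_{s<L}(1+e^{L-s}/j)\le C\log j$ and $q_j\log j\le e^{\alpha L}$. So for $\theta\in F_{j,K}$,
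$$\sum_{k=j^2}^{j^2+RL-1}Q_k(\theta)\le C\varepsilon Ke^{\alpha L}.$$
For large $j$ we have $K/L\le2R$. Hence there is an offset $s_0\in\{0,\dots,L-1\}$, depending on $\theta$, such that the scales $k_r=j^2+s_0+rL$ satisfy
$$\sum_{r=0}^{R-1}Q_{k_r}(\theta)\le R\bar Q,\qquad \bar Q=C_1\varepsilon e^{\alpha L}.$$
Here $C_1$ is an absolute constant. Choose $\varepsilon=1/(80eC_1)$, and take $j$ so large that $\bar Q\ge1$.

Put $z_r=\lfloor Q_{k_r}(\theta)/\bar Q\rfloor+1$. These are positive integers with sum at most $2R$. There are at most $\binom{2R}{R}\le4^R$ such sequences, and each has $\prod z_r\le2^R$. Split $F_{j,K}$ into at most $L4^R$ classes according to $s_0$ and $(z_r)$.

Each class is covered by $Ce^{j^2+L}$ intervals of length $e^{-k_0}$. By Step 1, passing from length $e^{-k_r}$ to length $e^{-k_{r+1}}$ multiplies the number of intervals by at most $10z_r\bar Q$. After $R$ steps the lengths are at most $e^{-LR}$. The sum of their $\alpha$th powers, over all classes, is at most
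$$L4^R\cdot Ce^{j^2+L}(20\bar Q)^Re^{-\alpha LR}=CLe^{j^2+L}e^{-R}.$$
Since $j\le4\log K$ and $R\ge K/(2L)$, this is at most $e^{-\sqrt K}$ for large $j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:green}]
Write $h=h_k$, $z=|X_k|$, $s=\log(n/k)$ and $\rho=e^{-s/2}$. The terms with $n-k<n^{2/3}$ have total weight $o(1)$.

For the other terms, $Y_n-\rho Y_k$ is a normalized sum of $n-k$ variables independent of $\mathcal F_k$. Its variance is $1-\rho^2\ge n^{-1/3}$. The Berry--Esseen theorem and Lemma \ref{lem:approx}(a) give
$$P_\theta\{D_n\mid\mathcal F_k\}\le\pi_n+Cn^{-1/6},\qquad
\pi_n=P\big\{h_n<|\rho z+\sqrt{1-\rho^2}\,N|\le h_n+\eta/h_n\big\},$$
where $N$ is standard normal. Since $\sum_{n\ge k}w_nn^{-1/6}\to0$, it remains to bound $\sum w_n\pi_n$.

First let $s>1$. Then $\pi_n\le2\Psi(h_n-\rho z)$. If $\rho\le h_n^{-2}$, this is at most $C\Psi(h_n)$, and such terms contribute $O(J(k))=o(1)$. Otherwise $s<4\log h_n$. By C1, $h_n^2\le h^2+1+s$ for large $k$, so $h_n\le2h$ and $s\le4\log(2h)$. Also $h_n-\rho z\ge0.3h$. These terms contribute $O(h^2\log h\cdot\Psi(0.3h))=o(1)$.

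Now let $s\le1$. Put $\tau=h^2s$ and $y=h(z-h)\in(0,\eta]$. Consecutive values of $\tau$ differ by $(1+o(1))2\eta w_n$. By C1, $h(h_n-h)\to0$ uniformly. Hence, for $\tau$ in compact subsets of $(0,\infty)$ and uniformly in $y$,
$$\pi_n-P\{0<y-\tau/2+\sqrt\tau N\le\eta\}\to0 .$$
Since $1-\rho\ge s/3$ and $1-\rho^2\le s$, we also have the integrable bound $\pi_n\le2\Psi((\tau/3-1)/\sqrt\tau)$ for $\tau\ge3$. These terms therefore contribute
$$\frac1{2\eta}\int_0^\eta\int_0^\infty\frac1{\sqrt\tau}\,
\varphi\Big(\frac{x-y+\tau/2}{\sqrt\tau}\Big)\,d\tau\,dx+o(1).$$
The inner integral equals $2e^{-(x-y)^+}\le2$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}(i)]
It suffices to work in $\Theta_0$. Let $\mathcal N_0(\tilde\theta)$ be the set of $\theta\in\Theta_0$ at which
$$P_\theta\{Z_n>h(n)\text{ i.o.}\}<c_1$$
for some $h\in\mathcal H$ with $I_\alpha(h)=\infty$. We first show that $H^\alpha(\mathcal N_0(\tilde\theta))=0$.

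Take such $\theta$ and $h$. For large $j$, let $K_j$ be the largest integer with $h(e^{3K_j})^2\le j$. The set $\{t:j-1<h(t)^2\le j\}$ lies in $[1,e^{3K_j+3}]$. So \eqref{eq:pq} gives $\sum K_jp_jq_j=\infty$. The terms with $K_j<e^{j/4}$ have a finite sum. On the other hand, Lemma \ref{lem:charge}(b) gives
$$\sum_jp_j\,\#\{i\in S_j(\theta):i<jK_j\}<\infty .$$
Consequently $\theta\in F_{j,K_j}$ and $K_j\ge e^{j/4}$ for infinitely many $j$. For every $j_1$, then,
$$\mathcal N_0(\tilde\theta)\subset\bigcup_{j\ge j_1}\ \bigcup_{K\ge e^{j/4}}F_{j,K}.$$
Since $\sum_j\sum_{K\ge e^{j/4}}e^{-\sqrt K}<\infty$, Lemma \ref{lem:cover} shows that $\mathcal N_0(\tilde\theta)$ is $H^\alpha$-null.

It remains to raise $c_1$ to $1$. Choose a countable algebra $\mathcal A\subset\bigcup_m\mathcal F_m$ that generates $\sigma(\xi,u_1,u_2,\dots)$. For a non-null $F\in\mathcal A\cap\mathcal F_m$ and a rational $\theta'\in\Theta$, define a new estimator as follows. Replace $(\xi,u_1,\dots,u_m)$ by an independent draw from $P_{\theta'}(\cdot\mid F)$, keep the later observations, and apply $\tilde\theta$. Let $\mathcal N$ be the union of the sets $\mathcal N_0$ of these countably many estimators. Then $H^\alpha(\mathcal N)=0$.

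Suppose that $I_\alpha(h)=\infty$ and that $G=\{Z_n(\theta)\le h(n)\text{ for all large }n\}$ has $P_\theta(G)>0$. Approximating $G$ by sets of $\mathcal A$, we find $m$ and $F\in\mathcal A\cap\mathcal F_m$ with $P_\theta(G\mid F)>1-c_1/2$. By Scheff\'e's lemma, for rational $\theta'$ close to $\theta$, the laws $P_{\theta'}(\cdot\mid F)$ and $P_\theta(\cdot\mid F)$ on $\mathcal F_m$ are within $c_1/2$ in total variation. Under $\theta$, the corresponding new estimator crosses $h$ infinitely often with probability less than $c_1$. Hence $\theta\in\mathcal N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}(ii)]
For $\alpha=1$ take $E=\Theta_0$ and the MLE, by Remark 1. Let $\alpha<1$. Replacing $h$ by $\min(h,2+\log t)$, we may assume that $h(t)\le2+\log t$.

\emph{The set.} Start with a closed subinterval of $\Theta_0$ of small length $l_1$, and define
$$j_r=\lfloor h(1/l_r)^2\rfloor,\qquad M_r=\lceil(j_r\log j_r)^\alpha\rceil,\qquad l_{r+1}=l_rM_r^{-1/\alpha}.$$
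We take $l_1$ so small that $l_{r+1}\le l_r/(2M_r)$ for all $r$. Divide each interval of level $r$, which has length $l_r$, into $M_r$ equal parts. In each part keep the leftmost closed interval of length $l_{r+1}$. Let $E$ be the resulting Cantor set.

Since $M_rl_{r+1}^\alpha=l_r^\alpha$, there is a measure on $E$ that gives mass $l_r^\alpha$ to every interval of level $r$. An interval of length $d\in[l_{r+1},l_r]$ has mass at most
$$C(1+dM_r/l_r)\,l_{r+1}^\alpha=C(l_{r+1}^\alpha+d\,l_r^{\alpha-1})\le2Cd^\alpha .$$
By the mass distribution principle, $H^\alpha(E)>0$.

Fix $\theta\in E$. Say that $\theta'\in E$ \emph{separates at level $r$} if it shares with $\theta$ an interval of level $r$ but none of level $r+1$. In that case $|\theta-\theta'|$ is within $l_{r+1}$ of $sl_r/M_r$ for an integer $1\le s<M_r$. For given $s$, the logarithms of these distances lie in an interval of length at most $3M_r^{1-1/\alpha}/s$. Since $M_r^{1/\alpha}\ge j_r\log j_r$, the number of cells $\mathcal C_{j_r,i}$ met by the distances at level $r$ is at most
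\begin{equation}\label{eq:cells}
\sum_{1\le s<M_r}\Big(2+\frac{3j_rM_r^{1-1/\alpha}}s\Big)\le CM_r .
\end{equation}
We also have
\begin{equation}\label{eq:sum}
\sum_rM_rp_{j_r}<\infty .
\end{equation}
Indeed, the terms with $j_r>j_{r-1}$ sum to at most $C\sum_jp_j\,j\log j$. If $j_r=j_{r-1}$, then $\log(l_{r-1}/l_r)\asymp\log j_r$. As $g_\alpha$ is decreasing, \eqref{eq:pq} then gives
$$M_rp_{j_r}\le Cg_\alpha(h(1/l_r))\log j_r\le C\int_{1/l_{r-1}}^{1/l_r}g_\alpha(h(t))\,\frac{dt}t .$$
These integrals sum to at most $I_\alpha(h)$.

\emph{The estimator.} Put $e_n=h(n)/\sqrt n$ and
$$\rho_n(x)=\sup\{\rho:\operatorname{diam}(E\cap[x-\rho,x+\rho])\le2e_n\}.$$
With $x=\hat\theta_n$, let $\tilde\theta_n$ be the midpoint of the convex hull of $E\cap(x-\rho_n(x),x+\rho_n(x))$. If this set is empty, or if $\operatorname{dist}(x,E)>n^{-1/4}$, put $\tilde\theta_n=x$. The rule is measurable, because $\rho_n$ is either Lipschitz or identically infinite, and the endpoints of the hull are semicontinuous in $x$. At $\theta\notin E$, strong consistency of the MLE gives $\tilde\theta_n=\hat\theta_n$ for all large $n$.

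Let $\theta\in E$. Almost surely, for all large $n$,
$$|\hat\theta_n-\theta|\le n^{-1/4}\quad\text{and}\quad|X_n-U(n)|\le n^{-1/7}.$$
Suppose that $Z_n>h(n)$ at such an $n$. The hull used above has length at most $2e_n$, so it cannot contain $\theta$. Thus $\rho=|\hat\theta_n-\theta|\ge\rho_n(\hat\theta_n)$. By compactness, $E\cap[\hat\theta_n-\rho,\hat\theta_n+\rho]$ has diameter at least $2e_n$, and $\theta$ is one of its extreme points. So there is $\theta'\in E$ whose distance $d$ from $\theta$ satisfies
\begin{equation}\label{eq:rival}
2e_n\le d\le2|\hat\theta_n-\theta| .
\end{equation}
Let $\theta'$ separate at level $r$. Write $j=j_r$, and let $d\in\mathcal C_{j,i}$. The right side of \eqref{eq:rival} tends to zero, so $r$ is large when $n$ is large.

The first inequality in \eqref{eq:rival} gives $n\ge1/l_r$. Hence $h(n)^2\ge j$, and the same inequality then gives $n\ge t_{j,i}:=4je^{2i/j}$. The second gives $\sqrt{t_{j,i}}\,|\hat\theta_n-\theta|\ge\sqrt j\,e^{-1/j}$. Since $n^{-1/7}\le l_r^{1/7}\le j^{-1/2}$ for large $r$, the event
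$$\Big\{\sqrt{t_{j,i}}\,\sup_{t\ge t_{j,i}}|W(t)/t|\ge\sqrt j-2/\sqrt j\Big\}$$
occurs. By time inversion and the reflection principle, its probability is at most $4\Psi(\sqrt j-2/\sqrt j)\le Cp_j$. By \eqref{eq:cells}, \eqref{eq:sum} and the Borel--Cantelli lemma, such events occur for only finitely many $r$. Therefore $Z_n\le h(n)$ for all large $n$, almost surely.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:1}]
With $x=\log\log t$, the integral $I_\alpha(h)$ converges together with
$$\int^\infty x^{\alpha-(\beta+1)/2}(\log x)^{\alpha-1}\,dx,$$
that is, exactly when $\alpha<(\beta-1)/2$. Theorem \ref{thm:1}(i) gives the upper bound on the dimension. Applied with $\beta=1$, it also gives the last assertion.

For $\beta>1$ take $\alpha_k\uparrow(\beta-1)/2$. Apply Theorem \ref{thm:1}(ii) with $\alpha_k$ inside the $k$th of a sequence of disjoint open intervals. Use the $k$th estimator whenever $\hat\theta_n$ lies in the $k$th interval, and the MLE otherwise. By strong consistency, $h$ is an upper class function on the union of the resulting sets. This union has dimension $(\beta-1)/2$.
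\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
\emph{Lower bounds.} Fix $\eta$ and use the notation of Lemma \ref{lem:green}. Since $h_n^2=o(\log n)$, Lemma \ref{lem:approx}(b) gives
\begin{equation}\label{eq:band}
w_nP_\theta(D_n(\theta))=(1+o(1))\,\frac{1-e^{-\eta}}\eta\cdot\frac{h_n\varphi(h_n)}n,
\end{equation}
uniformly on $\Theta_0$. By monotonicity and \eqref{eq:J}, $\sum_{n\ge m}h_n\varphi(h_n)/n\sim J(m)$.

For any estimator, let $D_n'(\theta)=D_n(\theta)\cap\{Z_n(\theta)>h_n\}$. This event lies in $\mathcal F_n$. Decompose according to the first $k\ge m$ at which $D_k'(\theta)$ occurs, and apply Lemma \ref{lem:green}. This gives
\begin{equation}\label{eq:occ}
\sum_{n\ge m}w_nP_\theta(D'_n(\theta))\le(1+o(1))\,\Pi_m(\tilde\theta,\theta).
\end{equation}
For the MLE, $D_n'=D_n$. So \eqref{eq:band} and \eqref{eq:occ} give the lower bound in (i), on letting $\eta\downarrow0$.

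For a general estimator we reflect the parameter in the MLE. Fix $n$ and data for which $\hat\theta_n$ lies in $\Theta_0$, at distance at least $n^{-1/2}\log n$ from its endpoints. The values of $\theta$ for which $D_n(\theta)$ occurs come in pairs $\hat\theta_n\pm d$, with $h_n<\sqrt n\,d\le h_n+\eta/h_n$. The members of a pair are more than $2h_n/\sqrt n$ apart, so $D'_n$ occurs for at least one of them. By Lemma \ref{lem:approx}(c), their likelihoods have ratio $1+o(1)$. Integrating over $d$ and then over the data, we obtain
$$\int_{\Theta_0}P_\theta(D_n'(\theta))\,d\theta\ge\big(\tfrac12-o(1)\big)\int_{\Theta_n}P_\theta(D_n(\theta))\,d\theta .$$
Here $\Theta_n$ is $\Theta_0$ with a segment of length $2n^{-1/2}\log n$ removed from each end. Multiply by $w_n$, sum over $n\ge m$, and use \eqref{eq:band} and \eqref{eq:occ}. None of the error terms depends on the estimator. Letting $\eta\downarrow0$ proves (iii).

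\emph{Upper bounds.} Consider one block, and write
$$t=t_k,\qquad t'=t_{k+1},\qquad h=h(t),\qquad \Delta=h^2(t'/t-1).$$
Then $\Delta\sim h^{1/2}\to\infty$. By C1,
\begin{equation}\label{eq:block}
\Delta\,\frac{\varphi(h)}h\sim\int_t^{t'}h(s)\varphi(h(s))\,\frac{ds}s .
\end{equation}
We shall show that the probability that $Z_n>h$ for some $n\in[t,t')$ is at most $\frac12+o(1)$ times \eqref{eq:block} for $\theta^*$, and at most $1+o(1)$ times \eqref{eq:block} for $\hat\theta$. Summing over the blocks that meet $[m,\infty)$ then proves (ii) and completes (i). The part of the first block that precedes $m$ is negligible by \eqref{eq:J}.

Outside an event of probability $C/t$, which is negligible beside \eqref{eq:block}, we have $|X_n-U(n)|\le t^{-1/7}$ for all $n\in[t,t']$. We use two elementary facts. For $t\le n\le t'$, put $z=\sqrt{t'/n}$ and $\tau=h^2(z^2-1)\in[0,\Delta]$. Then
\begin{equation}\label{eq:lin}
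hz=h+\frac\tau{2h}-\frac h2(z-1)^2=h+\frac{\tau}{2h}-O(h^{-2}).
\end{equation}
Also, by the concavity of $\log\varphi$,
\begin{equation}\label{eq:tail}
\Psi(h-x)\le\frac{\varphi(h)}h\,e^{hx}\qquad(x\in\mathbb R).
\end{equation}

\emph{The estimator $\theta^*$.} Continue the recursion \eqref{eq:star} up to $n=t'$ without restarting it. Between $n$ and $t'$ it moves by at most $\tau/(2h\sqrt{t'})$. By \eqref{eq:lin}, if $Z_n>h$ anywhere in the block, then the continued recursion has normalized error greater than $h-O(h^{-2})$ at $t'$.

Let $c_n$ be the result of the same recursion when $\hat\theta_n$ is replaced by $\theta+W(n)/n$. Each step takes the median of the new input and the two endpoints allowed by \eqref{eq:star}. So the output is $1$-Lipschitz in the input sequence for the maximum norm. Put
$$y_n=h\sqrt{t'}\,\big(c_n-\theta-W(n)/n\big).$$
Outside the negligible event, a crossing in the block implies
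\begin{equation}\label{eq:end}
|U(t')+y_{t'}/h|>h-O(h^{-2}).
\end{equation}
Here $y_t=0$, and $y_n$ is obtained by moving $y_{n-1}+\zeta_n$ a distance $\delta_n/2$ towards zero, stopping at zero, where
$$\zeta_n=h\sqrt{t'}\Big(\frac{W(n-1)}{n-1}-\frac{W(n)}n\Big),\qquad \delta_n=\frac{h^2t'}{n(n-1)} .$$
By time inversion, the $\zeta_n$ with $t<n\le t'$ are independent $N(0,\delta_n)$ variables, and they are independent of $U(t')$. By \eqref{eq:tail}, the probability of \eqref{eq:end} is therefore at most
\begin{equation}\label{eq:cosh}
(1+o(1))\,\frac{\varphi(h)}h\,E\big(e^{y_{t'}}+e^{-y_{t'}}\big).
\end{equation}

The function $V(y)=e^{|y|}-|y|$ is twice continuously differentiable, with
$$V''(y)=e^{|y|},\qquad V''-|V'|=1,\qquad e^{|y|}\le2V(y).$$
Moving $y$ a distance $\delta/2$ towards zero, stopping at zero, changes $V(y)$ by $-\frac\delta2|V'(y)|+O(\delta^2e^{|y|})$. Taylor's formula in $\zeta_n$ then gives
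$$E\{V(y_n)\mid y_{n-1}\}=V(y_{n-1})+\tfrac12\delta_n+O\big(\delta_n^{3/2}V(y_{n-1})\big).$$
Since $\sum\delta_n=\Delta$ and $\sum\delta_n^{3/2}\to0$, we get $EV(y_{t'})\le(1+o(1))(1+\Delta/2)$. Finally,
$$e^y+e^{-y}\le V(y)+1+\log(2V(y)).$$
By Jensen's inequality, the expectation in \eqref{eq:cosh} is at most $(\frac12+o(1))\Delta$. This is the required bound.

\emph{The MLE.} By time inversion, $zU(n)=U(t')+B(\tau)/h$, where $B$ is a standard Brownian motion independent of $U(t')$. By \eqref{eq:lin}, outside the negligible event a crossing in the block implies, for one of the two signs,
$$\pm U(t')>h-O(h^{-2})-\frac1h\sup_{0\le\tau\le\Delta}\big(\pm B(\tau)-\tau/2\big).$$
By \eqref{eq:tail}, this has probability at most $(2+o(1))h^{-1}\varphi(h)\,Ee^{y}$, where $y$ denotes either supremum. By time reversal, $y$ has the law at time $\Delta$ of a Brownian motion with drift $-1/2$, started and reflected at zero. Since $V'(0)=0$, It\^o's formula gives $EV(y)=1+\Delta/2$. As before, $Ee^y\le(\frac12+o(1))\Delta$. The probability is therefore at most $1+o(1)$ times \eqref{eq:block}, which completes the proof.
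\end{proof}

\section{Example}
In an $M/M/1$ queue with arrival rate $\lambda$, we have $\nu=\lambda$, $b(u)=-u$ and $\kappa(\lambda)=-\log\lambda$. Hence
$$\theta=\log\lambda,\qquad \hat\lambda_n=\frac n{u_1+\dots+u_n},\qquad Z_n=\sqrt n\,|\log(\tilde\lambda_n/\lambda)| .$$

First take $h(t)^2=2\log\log t+2\log\log\log t$ for large $t$. For every $\lambda$, the error of the MLE crosses $h$ infinitely often almost surely. By Corollary \ref{cor:1}, another estimator crosses it only finitely often on a set of rates of Hausdorff dimension $1/2$, and this dimension cannot be increased.

Next take $h(t)^2=4\log\log t$ for large $t$, which satisfies C1. By Theorem \ref{thm:2}, the intervals with endpoints
$$\hat\lambda_n\exp\big\{\pm2\sqrt{n^{-1}\log\log n}\big\}$$
miss $\lambda$ at some arrival from the $m$th onwards with probability asymptotic to
$$\sqrt{\frac2\pi}\,\frac{\sqrt{\log\log m}}{\log m}.$$
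Replacing $\hat\lambda_n$ by $\exp(\theta_n^*)$ keeps the relative widths unchanged. It reduces this probability asymptotically by a factor of at least two, for every $\lambda$. No other centring achieves a larger factor uniformly on an interval of rates, even if it uses the whole history of the queue. The same statements hold for the service rate, with $n$ counting departures.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{0pt}}
\item {\bf Acharya, S. K.} (1999). On normal approximation for maximum likelihood estimation from single server queues, {\it Queueing Systems}, {\bf31}, 207--216.
\item {\bf Acharya, S. K. and Singh, S. K.} (2020). Upper and lower class functions for maximum likelihood estimator for single server queues, arXiv preprint.
\item {\bf Bahadur, R. R.} (1964). On Fisher's bound for asymptotic variances, {\it Ann. Math. Statist.}, {\bf35}, 1545--1552.
\item {\bf Basawa, I. V. and Prabhu, N. U.} (1988). Large sample inference from single server queues, {\it Queueing Systems}, {\bf3}, 289--304.
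\item {\bf Bene\v{s}, V. E., Shepp, L. A. and Witsenhausen, H. S.} (1980). Some solvable stochastic control problems, {\it Stochastics}, {\bf4}, 39--83.
\item {\bf Clarke, A. B.} (1957). Maximum likelihood estimates in a simple queue, {\it Ann. Math. Statist.}, {\bf28}, 1036--1040.
\item {\bf Duchi, J. C. and Haque, S.} (2024). An information-theoretic lower bound in time-uniform estimation, arXiv:2402.08794.
\item {\bf Farrell, R. H.} (1964). Asymptotic behavior of expected sample size in certain one sided tests, {\it Ann. Math. Statist.}, {\bf35}, 36--72.
\item {\bf Hall, P. and Heyde, C. C.} (1980). {\it Martingale Limit Theory and Its Application}, Academic Press, New York.
\item {\bf Hjort, N. L. and Fenstad, G.} (1992). On the last time and the number of times an estimator is more than $\varepsilon$ from its target value, {\it Ann. Statist.}, {\bf20}, 469--489.
\item {\bf It\^o, K. and McKean, H. P.} (1974). {\it Diffusion Processes and Their Sample Paths}, Springer, Berlin.
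\item {\bf Jarn\'ik, V.} (1931). \"Uber die simultanen diophantischen Approximationen, {\it Math. Z.}, {\bf33}, 505--543.
\item {\bf Khoshnevisan, D., Levin, D. A. and M\'endez-Hern\'andez, P. J.} (2006). Exceptional times and invariance for dynamical random walks, {\it Probab. Theory Related Fields}, {\bf134}, 383--416.
\item {\bf Kirichenko, A. and Gr\"unwald, P.} (2020). Minimax rates without the fixed sample size assumption, arXiv:2006.11170.
\item {\bf Kochen, S. and Stone, C.} (1964). A note on the Borel--Cantelli lemma, {\it Illinois J. Math.}, {\bf8}, 248--251.
\item {\bf Le Cam, L.} (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates, {\it Univ. California Publ. Statist.}, {\bf1}, 277--330.
\item {\bf Orabona, F.} (2026). Optimal priors for betting tests with bounded payoffs: an exact expected-time characterization, arXiv:2610.25821.
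\item {\bf Pickands, J.} (1969). Upcrossing probabilities for stationary Gaussian processes, {\it Trans. Amer. Math. Soc.}, {\bf145}, 51--73.
\item {\bf Strassen, V.} (1967). Almost sure behavior of sums of independent random variables and martingales, {\it Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, {\bf2}, 315--343.
\item {\bf Vovk, V.} (2009). Superefficiency from the vantage point of computability, {\it Statist. Sci.}, {\bf24}, 73--86.
\end{list}
\end{document}
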